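# How large can the steps be? The exact learning rate boundary for stochastic gradient bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic gradient bandit algorithm is known to converge almost surely to optimality with every constant learning rate. We determine exactly which nondecreasing schedules keep this guarantee. The boundary is $\log t/\log\log\log t$: schedules of smaller order succeed on every bounded instance, while schedules of at least this order fail on some instance. The convergence theorem also allows adaptive schedules, ties and baselines, and it extends to finite-horizon MDPs. With a unique optimal action and any constant rate $\eta$, we show that almost surely the last iterate has sub-optimality $t^{-1+o(1)}$ and the regret is asymptotic to $\frac{K-1}{K\eta}\log t$. We also prove a polynomially sublinear bound on the expected regret for every constant rate.

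## 1 Introduction

The gradient bandit algorithm [9, Section 2.8] is the one-step case of REINFORCE [10]. It has no explicit exploration mechanism, so its learning rate controls both how fast it learns and how much it explores. Mei et al. [1] proved that it finds the best action almost surely with any constant learning rate, provided the mean rewards are distinct. Robertson et al. [2] removed that proviso and covered finite-horizon MDPs.

These results do not say where convergence ends. Both [1] and [6] propose increasing the learning rate over time, and [1] mentions logarithmic growth as a candidate. We prove the following.

> *A nondecreasing schedule $(\eta_t)$ gives almost sure convergence to optimality on every bandit with bounded rewards if and only if*
> $$\sum_{k\ge1}\exp\big(-\varepsilon\,2^k/\eta_{t_k}\big)<\infty\quad\text{for all }\varepsilon>0,\qquad t_k:=\lceil\exp(2^k)\rceil. \tag{$\star$}$$

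Condition $(\star)$ holds if $\eta_t=o(\log t/\log\log\log t)$. It fails if $\eta_t=\Omega(\log t/\log\log\log t)$, and so it fails for $\eta_t\sim c\log t$ with any $c>0$.

Unbounded steps raise two difficulties. **(1)** The arguments of [1, 2] use the fact that an action sampled finitely often has a bounded logit, which relies on bounded steps. **(2)** Progress must now outrun a growing noise level, so the proof has to be quantitative before convergence is known.

We address both with a pathwise inequality that controls all sub-optimal logits together. Our contributions are as follows.

- **(i)** We prove global convergence for unbounded schedules, with a matching impossibility result (Theorems 1 and 2).
- **(ii)** We find the last-iterate exponent and the exact regret constant (Theorem 3). This confirms, for the regret, the $1/\eta$ dependence conjectured in [1], and shows that increasing rates do accelerate convergence.
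- **(iii)** We bound the expected regret for every constant rate and every number of actions (Theorem 4).

## 2 Setting and Background

There are $K\ge2$ actions. Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$.

**The gradient bandit algorithm.** Starting from a fixed $\theta_1\in\mathbb R^K$, the algorithm samples $a_t\sim\pi_t:=\mathrm{softmax}(\theta_t)$, observes a reward $R_t$, and sets
$$\theta_{t+1}=\theta_t+\eta_tR_t\,(e_{a_t}-\pi_t). \tag{1}$$
The rate $\eta_t>0$ is $\mathcal F_t$-measurable. We take $|R_t|\le1$, since any other bound can be absorbed into $\eta_t$. The update preserves $\sum_a\theta_t(a)$, and we normalize this sum to zero.

Let $r_t(a)=\mathbb E[R_t\mid\mathcal F_t,a_t=a]$. In a *stationary bandit*, $r_t$ equals a fixed vector $r$. Let $\mathcal A^*=\arg\max_ar(a)$, $m=|\mathcal A^*|$, and $n=K-m$. We assume $n\ge1$. The gaps are $\Delta(a)=\max_br(b)-r(a)$, and $\Delta\in(0,2]$ is the smallest positive gap. Define
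$$p_t=\pi_t(\mathcal A^*),\quad q_t=1-p_t,\quad g_t=\sum_a\pi_t(a)\Delta(a),\quad \mathrm{Reg}_t=\sum_{s<t}g_s,\quad T_t=\sum_{s<t}\eta_s.$$
The sub-optimality $g_t$ satisfies $\Delta q_t\le g_t\le2q_t$.

**Known results.** Almost sure convergence was proved for small constant rates in [3] and for all constant rates in [1, 2]. Liu et al. [8] allow bounded predictable baselines. A pathwise $O(\log t)$ regret bound with an unspecified constant appears in [1].

Expected regret is more sensitive to the learning rate. Baudry et al. [4] found a sharp threshold for logarithmic regret with two actions. They also showed that regret can be polynomial for rates above order $\Delta/K$. Lattimore [5, 6] gave upper bounds for small, horizon-dependent rates. Jia and Ouyang [7] obtained logarithmic expected regret for rates of order $\Delta/K$ with a unique optimal action, as well as convergence of the diffusion limit for all constant rates. These results all concern rates that are constant in time.

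## 3 Asymptotic Global Convergence with Unbounded Learning Rates

**Assumption 1 (Schedule).** Almost surely $T_t\to\infty$. There are constants $\bar\eta_k$ such that $\eta_t\le\bar\eta_k$ whenever $T_t\le\exp(2^k)$, and $\sum_k\exp(-\varepsilon2^k/\bar\eta_k)<\infty$ for all $\varepsilon>0$.

This covers every bounded schedule with a divergent sum, even an adaptive or non-monotone one. Divergence is necessary, because the logits otherwise stay bounded.

**Assumption 2 (Limiting gaps).** There is a fixed $r\in\mathbb R^K$ such that, almost surely, $r_t(a)-r_t(b)\to r(a)-r(b)$ for all $a,b$.

Optimal actions and gaps refer to this $r$. The assumption holds for stationary bandits, with or without a bounded predictable baseline. Ties are allowed. Complete proofs of all results are in the appendices.

### 3.1 Failure Mode of Rapidly Growing Rates

**Theorem 1.** *Let $(\eta_t)$ be deterministic and nondecreasing, and suppose $(\star)$ fails. For every $K\ge2$ there is a stationary bandit on which, from $\theta_1=0$, almost surely $p_t\le1/2$ for infinitely many $t$. For $K=2$ its means are distinct.*

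**Proof sketch.** Let one sub-optimal action pay $\pm1$ and all other actions pay $0$. Then $\log(p_t/q_t)$ is a biased random walk. It reaches height about $2^k$ near time $t_k$, and from there it falls to zero with probability at least of order $\exp(-\varepsilon2^k/\eta_{t_k})$. These probabilities are not summable.

### 3.2 Exploration Persists Below the Boundary

Robertson et al. [2] showed that a constant rate samples every action infinitely often. The following quantitative extension requires only that rewards be bounded.

**Lemma 1.** *Under Assumption 1, almost surely every action $a$ is sampled infinitely often, and*
$$\liminf_{t\to\infty}\frac{\sum_{s<t}\eta_s\pi_s(a)}{\log T_t}\ge\frac1{15K}.$$

### 3.3 Global Convergence for all $K\ge2$

As in [1, 3], we split logit increments into progress and noise. As in [2, 6], we pool the optimal logits. Their sum and its cumulative progress are
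$$U_t=\sum_{a\in\mathcal A^*}\theta_t(a),\qquad G_t=\sum_{s<t}\eta_sp_sg_s.$$
The key fact is that $G_t$ controls the policy from both sides.

**Lemma 2.** *Under Assumptions 1 and 2, there are a constant $C_0$ and a nondecreasing random sequence $D_t\ge0$, with $D_t=o(G_t+\log T_t)$ almost surely, such that for all $t$,*
$$C_0^{-1}\exp\Big(-\frac KnG_t-5KD_t\Big)\le\frac{q_t}{p_t}\le C_0\exp\Big(-\frac{G_t}{2m}+5KD_t\Big). \tag{2}$$

**Proof sketch.** The sub-optimal logits sum to about $-G_t$. Such a logit can be very negative only while its action is much less likely than $\mathcal A^*$. The total downward progress made in that situation is at most slightly more than $G_t$. The negative parts of these logits therefore sum to at most about $G_t$, which leaves no room for a large positive one.

**Theorem 2.** *Under Assumptions 1 and 2, $\pi_t(\mathcal A^*)\to1$ almost surely.*

**Proof sketch.** While $G_t$ is small, (2) keeps $p_tq_t$ large. This forces $G_t$ to grow at least like $\log T_t$. Hence $D_t=o(G_t)$, and the upper bound in (2) tends to zero.

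**Corollary 1.** *Fix $K\ge2$. A deterministic nondecreasing schedule gives $\pi_t(\mathcal A^*)\to1$ almost surely, for every stationary bandit and initialization, if and only if $(\star)$ holds.*

### 3.4 Exact Asymptotic Rate of Convergence

**Theorem 3.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) We have $q_t\le T_t^{-1/m+o(1)}$, and all limit points of $\sum_{s<t}\eta_sg_s/\log T_t$ lie in $[n/K,\,mn/K]$.*

*(b) If $m=1$, every sub-optimal action $a$ satisfies*
$$\pi_t(a)=T_t^{-1+o(1)},\qquad\sum_{s<t}\eta_s\pi_s(a)\sim\frac{\log T_t}{K\Delta(a)}.$$

*(c) If $m=1$ and the schedule is deterministic and nondecreasing, then*
$$\mathrm{Reg}_t\sim\frac{K-1}K\sum_{s<t}\frac1{s\,\eta_s}.$$

**Discussion.** A constant rate gives $\mathrm{Reg}_t\sim\frac{K-1}{K\eta}\log t$, whatever the gaps and reward distributions. A schedule eventually equal to $\log t/\log\log t$ gives $\mathrm{Reg}_t\sim\frac{K-1}{2K}(\log\log t)^2$. This does not conflict with logarithmic lower bounds for uniformly good algorithms, since it is a pathwise statement. Other policies with very small pathwise regret appear in [12].

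The results transfer to reinforcement learning by the layerwise induction of [2]. Consider a finite-horizon MDP with finitely many states, arranged in layers, and $K$ actions per state. Assume that every state is reachable and that returns lie in $[-1,1]$. After each episode, tabular REINFORCE applies (1) at every visited state. It uses the return from that state as the reward, and the rate $\eta_j$ on the $j$-th visit to that state.

**Corollary 2.** *If $(\eta_j)$ is deterministic and satisfies Assumption 1, then $V^{\pi_t}\to V^*$ almost surely. If moreover $\eta_j\equiv\eta$ and every state has a unique optimal action, then almost surely*
$$\sum_{s<t}(V^*-V^{\pi_s})\sim|\mathcal X^*|\,\frac{K-1}{K\eta}\log t,$$
*where $\mathcal X^*$ is the set of states that the optimal policy visits with positive probability.*

### 3.5 Expected Regret for Any Constant Rate

Pathwise rates ignore rare runs that linger near a sub-optimal action. The next result bounds their cost. Let $\beta>0$ solve $e^\beta=1+(1+\Delta)\beta$, so that $\beta\sim2\Delta$ as $\Delta\to0$.

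**Theorem 4.** *Consider a stationary bandit with $\eta_t\equiv\eta$, and put $\gamma^*=m\beta/(K\eta)$.*

*(a) For every $\gamma\in(0,\gamma^*)$, $\Pr(\inf_tp_t<x)=O(x^\gamma)$ as $x\to0$.*

*(b) If $\gamma^*\le1$, then $\mathbb E\,\mathrm{Reg}_t=O(t^{1-\gamma})$ for every $\gamma\in(0,\gamma^*)$.*

*(c) If $\gamma^*>1$, then $\limsup_t\mathbb E\,\mathrm{Reg}_t/\log t\le mn/(K\eta)$. If also $m=1$, then $\mathbb E\,\mathrm{Reg}_t\sim\frac{K-1}{K\eta}\log t$.*

**Discussion.** For $m=1$, logarithmic regret at rates of order $\Delta/K$ is due to [4, 7]. Part (c) adds the exact constant for all $K$ and allows ties. Part (b) covers all larger rates and complements the polynomial lower bounds of [4]. The proof modifies the product Lyapunov function of Jia and Ouyang [7], replacing its linear factors with concave ones that tolerate large steps.

## 4 Conclusions and Future Directions

Global convergence of the gradient bandit algorithm extends well beyond constant learning rates, and $(\star)$ marks its exact limit for nondecreasing schedules. The condition has the form of Prokhorov's criterion for the strong law of large numbers [11], with $\log t$ in the role of the sample size. Exact rates with several optimal actions, and the best exponent in Theorem 4(b), are left open.

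**Limitations:** We assume bounded rewards and a tabular parameterization. The almost sure results do not bound the time needed to reach the asymptotic regime. The implicit constants in Theorem 4 depend on the instance, $\theta_1$, $\eta$ and $\gamma$, and may be large. We report no simulations.

## References

[1] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS 2024; arXiv:2502.07141.

[2] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, J. Mei. REINFORCE converges to optimal policies with any learning rate. NeurIPS 2025.

[3] J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, D. Schuurmans. Stochastic gradient succeeds for bandits. ICML 2023.

[4] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, P. Rebeschini. Does stochastic gradient really succeed for bandits? NeurIPS 2025.

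[5] T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.

[6] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547.

[7] Y. Jia, D. Ouyang. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593.

[8] Z. Liu, Y. Meng, Z. Zhao, X. Liu, Y. Chen. Shared actors need not share critics: Effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481.

[9] R. Sutton, A. Barto. *Reinforcement Learning: An Introduction*. MIT Press, 2018.

[10] R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

[11] Yu. Prokhorov. Some remarks on the strong law of large numbers. *Theory Probab. Appl.* 4, 1959.

[12] W. Cowan, M. Katehakis. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probab. Engrg. Inform. Sci.* 34, 2020.

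[13] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.* 1, 1973.

## Appendix A: Asymptotic Convergence

The proofs use Lemmas 3–5 from Appendix B.

### Proof of Theorem 1

Choose $\varepsilon$ for which the series in $(\star)$ diverges. Set $\kappa=\varepsilon/8$ and $\rho=e^\kappa/(1+e^\kappa)$. Actions $1,\dots,K-1$ always pay $0$. Action $K$ pays $-1$ with probability $\rho$ and $+1$ otherwise, so it is the only sub-optimal action.

The parameters change only when action $K$ is sampled, so almost surely it is sampled at infinitely many times $\tau_1<\tau_2<\cdots$. Put $\xi_j=-R_{\tau_j}$ and $Y_j=\log(p_{\tau_j}/q_{\tau_j})$. The optimal logits remain equal, so (1) gives
$$Y_{j+1}=Y_j+d_j\xi_j,\qquad d_j=\tfrac K{K-1}\,\eta_{\tau_j}p_{\tau_j}.$$
Both $Y_j$ and $d_j$ are measurable for $\mathcal G_j=\sigma(\tau_1,\dots,\tau_j,\xi_1,\dots,\xi_{j-1})$. The sign $\xi_j$ is independent of $\mathcal G_j$ and equals $1$ with probability $\rho$. If $Y_j>0$, then $d_j\ge\eta_{\tau_j}/2$.

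Call $j$ *critical* if $Y_j\le d_j$. At a critical index, $Y_{j+1}\le0$ with conditional probability at least $1-\rho$. By Lemma 3, it suffices to show that the event $\mathcal E$ of having finitely many critical indices is null.

**First part: reaching high levels.** At a non-critical index, $0<Y_{j+1}<2Y_j$. Since $(\xi_j)$ contains arbitrarily long runs of $+1$, the sequence $(Y_j)$ is almost surely unbounded above on $\mathcal E$. Define
$$\nu_k=\min\{j:Y_j\ge2^{k+1}\},\qquad\Gamma_k=\{\nu_k<\infty,\ Y_{\nu_k}<2^{k+2},\ \tau_{\nu_k}\ge t_k\}.$$
We have
$$\Pr(\nu_k<\infty,\ \tau_{\nu_k}<t_k)\le\sum_{t<t_k}\Pr\big(a_t=K,\ q_t\le\exp(-2^{k+1})\big)\le\exp(-2^k).$$
By Borel–Cantelli and the bound $Y_{j+1}<2Y_j$, almost surely on $\mathcal E$ the event $\Gamma_k$ holds for all large $k$.

**Second part: falling back.** Let $\mathcal C_k$ be the event that some $j\in[\nu_k,\nu_{k+2})$ is critical. We claim that on $\Gamma_k$,
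$$\Pr(\mathcal C_k\mid\mathcal G_{\nu_k})\ge(1-e^{-\kappa})e^{-y},\qquad y:=\varepsilon2^k/\eta_{t_k}. \tag{3}$$
If $y<\kappa$, then $d_{\nu_k}\ge\eta_{t_k}/2>2^{k+2}$. In that case $\nu_k$ is critical and (3) holds.

Suppose $y\ge\kappa$, and let $\mu=2\kappa/\eta_{t_k}$, so that $\mu2^{k+2}=y$. Let $\sigma$ be the first $j\ge\nu_k$ that is critical or has $Y_j\ge2^{k+3}$. The convex function $x\mapsto\rho e^{-x}+(1-\rho)e^x$ equals $1$ at $0$ and at $\kappa$, so it is at least $1$ for $x\ge\kappa$. Since $\mu d_j\ge\kappa$ for $\nu_k\le j<\sigma$, the process $\exp(-\mu Y_{j\wedge\sigma})$, $j\ge\nu_k$, is a submartingale with values in $(0,1]$.

This submartingale converges. Before $\sigma$, the walk stays in $(0,2^{k+3})$ and moves by at least $\eta_1/2$ per step, so $\sigma<\infty$ almost surely. Outside $\mathcal C_k$ we have $Y_\sigma\ge2^{k+3}$. Optional stopping now gives $e^{-y}\le\Pr(\mathcal C_k\mid\mathcal G_{\nu_k})+e^{-2y}$, which proves (3).

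The right side of (3) has a divergent sum over the even $k$ or over the odd $k$. Since $\mathcal C_k\in\mathcal G_{\nu_{k+2}}$, Lemma 3 applies along that parity class. Almost surely on $\mathcal E$, infinitely many $\mathcal C_k$ therefore occur. As $\nu_k\to\infty$, this gives infinitely many critical indices. Hence $\Pr(\mathcal E)=0$. ∎

### Proof of Lemma 1

Let $A_t=\sum_{s<t}\eta_s\pi_s(a)$. For each action $b$, define
$$J_u^b=\sum_{s<u}\mathbb I\{\pi_s(b)\le\pi_s(a)\}\,(\theta_{s+1}(b)-\theta_s(b)).$$
Let $D$ be the largest of $\|\theta_1\|_1$, $\max_{s\le t}\eta_s$ and $\max_{b,\,u\le t}|J^b_u|$. Apply Lemma 4 with $S_s=\{b\}$ when the indicator is one and $S_s=\emptyset$ otherwise. Then $V_t\le A_t$, and the conditional means contribute at most $2A_t$. Hence $D\le3A_t+o(\log T_t)$.

Taking $b=a$ shows that $\theta_s(a)\ge-2D$ for all $s\le t$. The indicator for $b$ is therefore one whenever $\theta_s(b)<-2D$. Lemma 5 gives $\theta_s(b)\ge-5D$ for all $b$ and $s\le t$.

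The logits sum to zero, so any two differ by at most $5KD$. Thus $\pi_s(a)\ge e^{-5KD}/K$ and $A_t\ge T_te^{-5KD}/K$. Taking logarithms,
$$(1-o(1))\log T_t\le15KA_t+\log A_t,$$
which gives the stated bound. Since $\max_{s\le t}\eta_s=o(\log T_t)$, it follows that $\sum_s\pi_s(a)=\infty$. By Lemma 3, action $a$ is sampled infinitely often. ∎

### Proof of Lemma 2

Set $\lambda=\Delta/(4Km)<1$. Call a sub-optimal action $a$ *light* at time $s$ if $\pi_s(a)\le\lambda p_s$. Call an optimal action $a$ *light* if $\pi_s(a)\le q_s$. Let $I_s(a)$ be the indicator that $a$ is light. In either case, a light action satisfies
$$\pi_s(a)\le\min(p_s,q_s)\le2p_sq_s\le2p_sg_s/\Delta. \tag{4}$$

Define $P_s(a)=\pi_s(a)(g_s-\Delta(a))$ and $W_s(a)=\theta_{s+1}(a)-\theta_s(a)-\eta_sP_s(a)$. Let
$$E_u^*=\sum_{s<u}\sum_{a\in\mathcal A^*}W_s(a),\qquad E_u^a=\sum_{s<u}I_s(a)W_s(a),$$
$$D_t=\max\Big\{\|\theta_1\|_1,\ \max_{s\le t}\eta_s,\ \max_{u\le t}|E^*_u|,\ \max_{a,\,u\le t}|E^a_u|\Big\}.$$

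**First part: the size of $D_t$.** Apply Lemma 4 to $S_s=\mathcal A^*$. For each $a$, apply it also to the sets equal to $\{a\}$ when $a$ is light and empty otherwise. By (4), $V_t\le2G_t/\Delta$ in every case. Moreover,
$$\mathbb E_sZ_s-\sum_{a\in S_s}P_s(a)=\sum_{a\in S_s,\ b\notin S_s}\pi_s(a)\pi_s(b)\big[r_s(a)-r_s(b)-r(a)+r(b)\big].$$
By Assumption 2, this is $o(1)\,v_s$. These terms contribute $o(V_t)+O(1)$ to the error sums, so $D_t=o(G_t+\log T_t)$.

The rest of the proof is deterministic. Fix $t$ and write $G=G_t$, $D=D_t$. Since $U_s=U_1+G_s+E^*_s$, for all $s\le t$ we have
$$|U_s-G_s|\le2D,\qquad\sum_{a\notin\mathcal A^*}\theta_s(a)=-U_s. \tag{5}$$

**Second part: the upper bound.** By (5), at each $s\le t$ some optimal logit is at least $-2D$. A sub-optimal action is therefore light whenever its logit is below $-\ell$, where $\ell=2D+\log(1/\lambda)$.

Put $L(a)=\sum_{s<t}I_s(a)\eta_s\pi_s(a)\Delta(a)$. Since $P_s(a)\ge-\pi_s(a)\Delta(a)$, Lemma 5 gives
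$$\theta_t(a)+L(a)+\ell+3D\ge0\qquad\text{for all }a\notin\mathcal A^*. \tag{6}$$
The quantity $g'_s=\sum_{a\notin\mathcal A^*}I_s(a)\pi_s(a)\Delta(a)$ is at most $\min(g_s,2n\lambda p_s)$. Hence
$$g'_s=p_sg'_s+q_sg'_s\le p_sg_s+2n\lambda p_sq_s\le\Big(1+\frac1{2m}\Big)p_sg_s,$$
and so $\sum_{a\notin\mathcal A^*}L(a)\le(1+\frac1{2m})G$.

By (5), the $n$ nonnegative quantities in (6) sum to at most $\frac G{2m}+2D+n(\ell+3D)$. Each is at most this sum and at least the corresponding $\theta_t(a)$. Therefore
$$\max_{a\notin\mathcal A^*}\theta_t(a)\le\frac G{2m}+(5n+2)D+n\log\frac1\lambda.$$
Some optimal logit at time $t$ is at least $G/m-2D$. Since $5n+4\le5K$, the upper bound in (2) follows with $C_0=K\lambda^{-K}$.

**Third part: the lower bound.** By (5), at each $s\le t$ some sub-optimal logit is at least $-\ell'$, where $\ell'=G/n+2D$. An optimal action is therefore light whenever its logit is below $-\ell'$.

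Optimal actions have $P_s(a)\ge0$, so Lemma 5 gives $\theta_t(a)\ge-G/n-5D$ for all $a\in\mathcal A^*$. Combining this with $U_t\le G+2D$,
$$\max_{a\in\mathcal A^*}\theta_t(a)-\max_{a\notin\mathcal A^*}\theta_t(a)\le G+2D+(m-1)\Big(\frac Gn+5D\Big)+\ell'\le\frac KnG+5KD.$$
Thus $p_t/q_t\le m\exp(KG/n+5KD)$. ∎

### Proof of Theorem 2

We have $p_sq_s\ge\frac14\min(p_s/q_s,\,q_s/p_s)$. Both $G_s$ and $D_s$ are nondecreasing, so (2) gives, for all $s\le t$,
$$p_sg_s\ge\frac\Delta{4C_0}\exp\Big(-\frac KnG_t-5KD_t\Big).$$
Multiply by $\eta_s$, sum over $s<t$, and take logarithms:
$$\log T_t\le\frac KnG_t+\log G_t+5KD_t+O(1).$$
Since $D_t=o(G_t+\log T_t)$ and $T_t\to\infty$, we obtain
$$\liminf_{t\to\infty}\frac{G_t}{\log T_t}\ge\frac nK,\qquad G_t\to\infty,\qquad D_t=o(G_t). \tag{7}$$
The upper bound in (2) now gives $q_t\to0$. ∎

### Proof of Corollary 1

Necessity is Theorem 1. For sufficiency, note that $T_t\ge\eta_1(t-1)$. So $T_t\le\exp(2^k)$ implies $t\le u_k:=\lceil1+\exp(2^k)/\eta_1\rceil$.

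Take $\bar\eta_k=\eta_{u_k}$. For large $k$ we have $u_k\le t_{k+1}$, so $(\star)$ implies Assumption 1. Theorem 2 then applies. ∎

## Appendix B: Supporting Results

We use Ville's inequality: a nonnegative supermartingale with initial value $x_1$ ever reaches level $x$ with probability at most $x_1/x$.

**Lemma 3 (Conditional Borel–Cantelli; see [13]).** *Let $(\mathcal G_j)$ be a filtration, and let $X_j$ be nonnegative, uniformly bounded and $\mathcal G_{j+1}$-measurable. Almost surely, $\sum_jX_j$ and $\sum_j\mathbb E[X_j\mid\mathcal G_j]$ converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.*

**Lemma 4 (Noise).** *Let $S_s$ be $\mathcal F_s$-measurable sets of actions. Define*
$$Z_s=R_s\big(\mathbb I\{a_s\in S_s\}-\pi_s(S_s)\big),\qquad v_s=\pi_s(S_s)(1-\pi_s(S_s)),$$
$$M_t=\sum_{s<t}\eta_s(Z_s-\mathbb E_sZ_s),\qquad V_t=\sum_{s<t}\eta_sv_s.$$
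*Then $\mathbb E_s|Z_s|\le2v_s$. Under Assumption 1, almost surely,*
$$\max_{s\le t}\eta_s=o(\log T_t),\qquad\max_{u\le t}|M_u|=o(V_t+\log T_t).$$

*Proof.* From $|R_s|\le1$ we get $|Z_s|\le1$, $\mathbb E_s|Z_s|\le2v_s$ and $\mathbb E_sZ_s^2\le v_s$. For large $t$, define $k(t)$ by $2^{k(t)-1}<\log T_t\le2^{k(t)}$. Assumption 1 forces $\bar\eta_k=o(2^k)$, and $\max_{s\le t}\eta_s\le\bar\eta_{k(t)}$. This proves the first estimate.

Fix $\varepsilon\in(0,1]$ and $k$. Define $M'$ and $V'$ as $M$ and $V$, but with the rates $\eta'_s=\eta_s\mathbb I\{T_s\le\exp(2^k)\}$. Let $\mu=\pm\varepsilon/\bar\eta_k$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_s\exp(\mu\eta'_sZ_s)\le\exp\big(\mu\eta'_s\mathbb E_sZ_s+|\mu|\varepsilon\eta'_sv_s\big).$$
So $\exp(\mu M'_u-|\mu|\varepsilon V'_u)$ is a supermartingale, and Ville's inequality gives
$$\Pr\big(\exists u:\ |M'_u|>\varepsilon V'_u+\varepsilon2^{k-1}\big)\le2\exp(-\varepsilon^22^{k-1}/\bar\eta_k).$$
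These probabilities are summable in $k$. By Borel–Cantelli, taking $k=k(t)$, we get $\max_{u\le t}|M_u|\le\varepsilon(V_t+\log T_t)$ for all large $t$. Finally, let $\varepsilon\to0$ along a sequence. ∎

The next lemma is a discrete form of the standard Skorokhod reflection bound.

**Lemma 5 (Last exit).** *Let $x_1\ge-\ell$ and $|x_{s+1}-x_s|\le D$ for $s<t$. Let $I_s\in\{0,1\}$ equal $1$ whenever $x_s<-\ell$. Then*
$$x_t\ge-\ell-D+\min_{1\le u\le t}\sum_{s=u}^{t-1}I_s(x_{s+1}-x_s).$$

*Proof.* If $x_t\ge-\ell$, use the empty sum $u=t$. Otherwise, let $u-1$ be the last index before $t$ with $x_{u-1}\ge-\ell$. Then $x_u\ge-\ell-D$ and $I_s=1$ for $u\le s<t$, so the sum equals $x_t-x_u$. ∎

## Appendix C: Rates of Convergence

### Proof of Theorem 3

For sub-optimal $a$, let $X_t(a)=\Delta(a)\sum_{s<t}\eta_s\pi_s(a)$. Since $p_t\to1$ and $G_t\to\infty$,
$$\sum_{a\notin\mathcal A^*}X_t(a)=\sum_{s<t}\eta_sg_s\sim G_t.$$

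**First part: the sub-optimal logits equalize.** Every sub-optimal $a$ is light from some time on. Also $\sum_{s<t}\eta_s\pi_s(a)g_s=o(G_t)$, because $\pi_s(a)\to0$. By (7), $\theta_t(a)=-X_t(a)+o(G_t)$. Since $G_t$ increases to infinity,
$$\epsilon_t:=\max_{s\le t,\ a\notin\mathcal A^*}|\theta_s(a)+X_s(a)|=o(G_t).$$

Fix sub-optimal $a,b$. Let $u<t$ be the last time with $\pi_u(a)\Delta(a)>\pi_u(b)\Delta(b)$. If there is no such time, then $X_t(a)\le X_t(b)$. Otherwise,
$$\begin{aligned}X_t(a)-X_t(b)&\le X_u(a)-X_u(b)+2\eta_u\\&\le\theta_u(b)-\theta_u(a)+2\epsilon_t+2D_t\\&\le\log\frac{\Delta(a)}{\Delta(b)}+o(G_t).\end{aligned}$$
Exchanging $a$ and $b$, we conclude that
$$X_t(a)\sim G_t/n,\qquad\theta_t(a)\sim-G_t/n. \tag{8}$$
By (5) and (7), $U_t\sim G_t$. Some optimal logit is at least $U_t/m$, and $\frac1m+\frac1n=\frac K{mn}$. Hence
$$q_t\le\exp\Big(-\Big(\frac K{mn}-o(1)\Big)G_t\Big). \tag{9}$$
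With (7), this gives $q_t\le T_t^{-1/m+o(1)}$.

**Second part: the growth of $G_t$.** Fix $0<c<K/(mn)$. By (9), eventually $G_{t+1}-G_t\le2\eta_te^{-cG_t}$. This tends to zero because $\eta_t\le D_t=o(G_t)$. Using $e^x-1\le2x$ on $[0,1]$, we get $e^{cG_{t+1}}-e^{cG_t}\le4c\eta_t$ for large $t$.

Thus $e^{cG_t}=O(T_t)$ for each such $c$, and
$$\limsup_{t\to\infty}G_t/\log T_t\le mn/K. \tag{10}$$
Together with (7), this completes (a).

If $m=1$, then $G_t\sim\frac nK\log T_t$. Part (b) follows from (8) and the identity $\pi_t(a)=p_t\exp(\theta_t(a)-U_t)$.

For (c), the bounds $\eta_1(t-1)\le T_t\le t\eta_t$ and $\eta_t=o(\log T_t)$ give $\log T_t\sim\log t$. Hence
$$\sum_{s<t}\eta_sg_s\sim\frac{K-1}K\sum_{s<t}\frac1s.$$
The weights $1/\eta_s$ are nonincreasing. Summation by parts therefore writes each weighted sum as the same nonnegative combination of the corresponding partial sums. Also $\sum_s1/(s\eta_s)=\infty$, since $\eta_s=o(\log s)$. So the equivalence is preserved when both summands are multiplied by $1/\eta_s$. ∎

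### Proof of Corollary 2

Suppose a state $x$ is almost surely visited infinitely often. Its successive visits form an instance of (1), where $\mathcal F_j$ is the history up to the $j$-th arrival. Here $r_j(a)=Q^\pi(x,a)$ for the policy $\pi$ then in use. By Lemma 1, every action at $x$ is taken infinitely often. By Lemma 3, every possible successor of $x$ is visited infinitely often. Forward induction from the first layer shows that all states are visited infinitely often.

Now induct backward. If the values in later layers converge to their optima, then $r_j\to Q^*(x,\cdot)$, so Assumption 2 holds at $x$. Theorem 2 gives
$$g_t(x):=V^*(x)-\sum_a\pi_t(a\mid x)Q^*(x,a)\to0.$$
This is trivial if all actions at $x$ are optimal. Hence $V^{\pi_t}(x)\to V^*(x)$.

For the second claim, let $d_s(x)$ be the conditional probability of visiting $x$ in episode $s$. Let $N_t(x)$ count the visits before episode $t$. Telescoping $V^*$ along an episode gives $V^*-V^{\pi_s}=\sum_xd_s(x)g_s(x)$. By Lemma 3 and Theorem 3(c),
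$$\sum_{s<t}d_s(x)g_s(x)\sim\frac{K-1}{K\eta}\log N_t(x).$$
For $x\in\mathcal X^*$, $d_s(x)$ has a positive limit, so $\log N_t(x)\sim\log t$. An episode that visits $x\notin\mathcal X^*$ must take a sub-optimal action at a state of $\mathcal X^*$. By Theorem 3(b) and Lemma 3, this happens $O(\log t)$ times, so $\log N_t(x)=o(\log t)$. Summing over $x$ proves the claim. ∎

### Proof of Theorem 4

Fix $0<\gamma<\gamma'<\gamma^*$ and $\delta\in(0,1/2]$. Put
$$\alpha=\gamma/\gamma',\qquad h=K\eta\gamma'/m,\qquad f=(e^h-1-h)/h.$$
Since $h<\beta$, we have $f<\Delta$. Let $\kappa=\eta\gamma(\Delta-f)/(2m)$. Choose $B$ so large that $\omega:=e^{2\eta-B}$ satisfies $n\omega<\min\{\delta,\kappa/(4h)\}$.

Define the concave, continuously differentiable function $\psi(u)=1-\alpha+\alpha u$ for $0\le u\le1$ and $\psi(u)=u^\alpha$ for $u\ge1$. Set
$$y_t(b)=\theta_t(b)-U_t/m+B,\qquad F_t=\prod_{b\notin\mathcal A^*}\psi\big(e^{\gamma'y_t(b)}\big).$$
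Let $H_t=\{b\notin\mathcal A^*:y_t(b)\ge2\eta\}$. Some optimal logit is at least $U_t/m$, so $e^{y_t(b)}\ge e^B\pi_t(b)/p_t$. Therefore
$$\pi_t(b)\le\omega p_t\qquad\text{for sub-optimal }b\notin H_t. \tag{11}$$
If $q_t\ge\delta$, some sub-optimal $b$ has $\pi_t(b)\ge\delta/n>\omega$. This $b$ lies in $H_t$ and satisfies $e^{y_t(b)}\ge1/p_t$. Thus
$$q_t\ge\delta\quad\Longrightarrow\quad H_t\ne\emptyset\ \text{ and }\ F_t\ge(1-\alpha)^np_t^{-\gamma}. \tag{12}$$

**First part: $F_t$ is a supermartingale.** Let $z_b=y_{t+1}(b)-y_t(b)$, so that $|z_b|\le2\eta$. For $b\in H_t$, the corresponding factor of $F_t$ is multiplied by exactly $e^{\gamma z_b}$. For any other sub-optimal $b$, concavity bounds the multiplier by $1-w+we^{\gamma'z_b}$. Here $w=u\psi'(u)/\psi(u)\in[0,1]$, evaluated at $u=e^{\gamma'y_t(b)}$.

Expanding the product bounds $F_{t+1}/F_t$ by an $\mathcal F_t$-measurable convex combination of terms $\exp(\sum_bc_bz_b)$. In each term, $c_b=\gamma$ on $H_t$ and $c_b\in\{0,\gamma'\}$ for the other sub-optimal actions.

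Fix a term with $c\ne0$. Define $x_a=0$ on $\mathcal A^*$, and $x_b=\eta(c_b+\frac1m\sum_{b'}c_{b'})$ for sub-optimal $b$. Then $\eta\gamma/m\le x_b\le h$. Because the logits sum to zero,
$$\sum_bc_bz_b=R_t\,(x_{a_t}-\pi_t^\top x).$$
Use $e^u\le1+u+(f/h)u^2$ for $u\le h$, and expand the resulting covariance and variance over pairs, as in [7]:
$$\mathbb E_te^{\sum_bc_bz_b}\le1+\sum_{a<b}\pi_t(a)\pi_t(b)\Big[(r(a)-r(b))(x_a-x_b)+\frac fh(x_a-x_b)^2\Big].$$
There are three kinds of pairs.

- Pairs inside $\mathcal A^*$ or inside $H_t$ contribute zero.
- Pairs of an optimal action and a sub-optimal action $b$ have total weight $p_tq_t$. Their bracket is at most $-x_b(\Delta-f)\le-2\kappa$.
- The remaining pairs have total weight at most $n\omega p_tq_t$, by (11). Their bracket is at most $2h+fh\le4h$.

The expectation is thus at most $1-\kappa p_tq_t$. The term with $c=0$ equals $1$, and it is absent when $H_t\ne\emptyset$. By (12),
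$$\mathbb E_tF_{t+1}\le F_t-\kappa\delta(1-\alpha)^n\,p_t^{1-\gamma}\,\mathbb I\{q_t\ge\delta\}. \tag{13}$$
Ville's inequality and (12) prove (a).

Summing (13) gives $\sum_s\mathbb E[p_s^{1-\gamma}\mathbb I\{q_s\ge\delta\}]<\infty$. If $\gamma\le1$, splitting according to whether $p_s\ge1/t$ yields
$$\sum_{s<t}\Pr(q_s\ge\delta)\le O(t^{1-\gamma})+t\Pr\big(\inf_sp_s<1/t\big)=O(t^{1-\gamma}). \tag{14}$$

**Second part: the regret.** We use a variant of the regret decomposition of [4]. We have $g_s\le p_sg_s/(1-\delta)+2\,\mathbb I\{q_s\ge\delta\}$ and $\mathbb EG_t=\mathbb EU_t-U_1$. By (14), for $\gamma\le1$,
$$\mathbb E\,\mathrm{Reg}_t\le\frac{\mathbb EU_t-U_1}{(1-\delta)\eta}+O(t^{1-\gamma}). \tag{15}$$

We bound $U_t$ by an exponential moment, as in [6, 7]. The zero-sum normalization gives $\pi_s(b)\le e^{\theta_s(b)}/K$. Using $\mathbb E_s|Z_s|\le2\pi_s(b)$ for $S_s=\{b\}$,
$$\mathbb E_se^{-\theta_{s+1}(b)}\le e^{-\theta_s(b)}\big(1+2(e^\eta-1)\pi_s(b)\big)\le e^{-\theta_s(b)}+e^\eta.$$
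So $\mathbb Ee^{-\theta_t(b)}\le Ct$ for a constant $C$. Markov's inequality gives
$$\Pr\big(-\theta_t(b)\ge(1+u)\log t\big)\le C2^{-u}\qquad(u\ge0,\ t\ge2).$$
Since $U_t=-\sum_{b\notin\mathcal A^*}\theta_t(b)$, the positive parts of $U_t/\log t$ are uniformly integrable. The reverse Fatou lemma, $U_t\sim G_t$ and (10) then give
$$\limsup_{t\to\infty}\mathbb EU_t/\log t\le mn/K.$$

Substituting this into (15) proves (b). If $\gamma^*>1$, take $\gamma=1$ and then let $\delta\to0$ to obtain the upper bound in (c). For $m=1$, Fatou's lemma and Theorem 3(c) give the matching lower bound. ∎
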